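\documentclass[12pt]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]

\title[An Exactly Solvable Throughput-Optimal Policy]{An Exactly Solvable Throughput-Optimal Policy for Exponential Queueing Networks via Interactive Environments}
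\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study open networks of exponential queues whose rates are set by an environment that integrates feedback from the queues. An extension of partial balance gives the joint invariant measure explicitly, even if the network is unstable in every frozen state of the environment. For any open network with Poisson arrivals and finitely many schedules, in which service may be slowed or withheld, this yields a policy of back-pressure type that does not know the arrival rates, is stable at every load $\rho<1$, and has a closed-form stationary distribution. The policy starts its counters at random, and uses dummy customers if some queue has no external input. Each queue has stationary mean at most $6/(1-\rho)$, whatever the size and topology of the network, and the heavy-traffic limit is explicit without resource pooling. For feedback with a fixed target utilization, we characterize when the queue lengths are i.i.d.\ geometric and independent of the environment. In that case we obtain an explicit exponential rate of convergence, provided the environment has a log-concave law and all arrival rates are bounded below.
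\end{abstract}

\maketitle

\section{Introduction}

In this paper we construct queueing networks in which an interactive environment acts as a controller, and whose steady state can nevertheless be written down. The setting is common in communication and manufacturing systems: servers are shared among queues, routes are chosen on line, and the demand is unknown. The back-pressure policy of Tassiulas and Ephremides \cite{TE} is \emph{throughput optimal} for such systems, that is, stable at every load $\rho<1$. However, its stationary distribution is unknown outside special cases, and individual queues can grow with the size of the network \cite{Stolyar}.

Let $N(t)\in\ZZ_+^d$ be the vector of queue lengths and $Z(t)$ the environment. The pair $(N,Z)$ has a generator of the form
\begin{equation}\label{eq:gen}
\cL f(n,z)=\cM_zf(n,z)+\cA_nf(n,z),
\end{equation}
where $\cM_z$ moves the customers and $\cA_n$ moves the environment. For one queue with traffic intensity $\rho(z)$, Pang, Sarantsev, Belopolskaya and Suhov \cite{PSBS} showed that feedback can be designed to make \eqref{eq:gen} solvable. If $\cA_n=\beta_n\rho^{-n}(z)\cA$ and $\nu$ is invariant for $\cA$, then $\rho^n(z)\nu(\dd z)$ is invariant for $\cL$. Each of the two terms in \eqref{eq:gen} preserves this measure on its own. Hence the queue has to be stable in almost every frozen environment, and the feedback has to be computed from the traffic intensity. A scheduler meets neither requirement. A frozen schedule usually leaves some queues unserved, and the traffic is what the scheduler does not know.

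We use a different mechanism, in which the imbalances of the two terms cancel. Given a positive weight $W(n,z)$ with $z\in\RR^d$, we let the environment solve
\[
\dot Z_j=\frac{W(N-e_j,Z)}{W(N,Z)}-1,\qquad j=1,\ldots,d,
\]
where the ratio is zero if queue $j$ is empty. Classical partial balance requires the net probability flow out of each queue to vanish. We require it to equal $-\partial W/\partial z_j$, and show that $W$ is then invariant (Theorem~\ref{thm:balance}). If $W$ depends on the arrival rates $\lambda$ only through a factor $e^{\lambda\cdot z}$, this factor cancels from the feedback. One controller is then exactly solvable for all arrival rates at once.

Our main result applies this to any open network with Poisson arrivals, exponential preemptive service and finitely many schedules, in which service may be slowed or withheld. This class includes multiclass networks, switches, and multihop networks with interference and adaptive routing. Let $h(z)$ be the largest back-pressure weight of a schedule at the counter values $z$. We give one policy, independent of $\lambda$, under which the state converges in total variation at every load $\rho<1$. When all $\lambda_j>0$, the limit can be taken to be
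\begin{equation}\label{eq:intro}
\pi(\{n\},\dd z)=\Xi^{-1}\,\chi\bigl(h(z)-n_1-\cdots-n_d\bigr)\,e^{\lambda\cdot z-h(z)}\,\dd z,
\end{equation}
where $\chi(t)=e^{t/2}$ for $t\le0$ and $\chi(t)=1+t/2$ for $t\ge0$. The counters are started from a distribution with a density. To cover queues without external input, the policy adds dummy customers; this costs no throughput and puts one more explicit factor in \eqref{eq:intro}. In either case the formula gives
\[
\EE_\pi N_j\le\frac{6}{1-\rho}\qquad\text{for every queue of every such network}
\]
(Theorem~\ref{thm:main}). It also gives the joint heavy-traffic limit of the queue lengths along every ray to the boundary of the capacity region, with any number of bottlenecks (Theorem~\ref{thm:HT}).

We also study the simpler feedback in which each counter compares the time its queue is nonempty with a fixed target $r\in(0,1)$. The queue lengths are i.i.d.\ geometric with ratio $r$ and independent of $Z$ exactly when the nominal net outflows form the gradient of a potential $U$ with $e^{-U}$ integrable (Theorem~\ref{thm:product}). For convex $U$ and arrival rates bounded below, we find an explicit exponential rate of convergence (Theorem~\ref{thm:rate}). This covers back-pressure on these counters when $\rho<r$ and all $\lambda_j>0$ (Theorem~\ref{thm:BP}).

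\subsection{Literature review on feedback and product forms}
Partial balance is treated in \cite{Kelly,Whittle}. Explicit invariant measures in interactive environments were found for Jackson networks in \cite{BS,KDO}, and for single queues and birth--death processes in \cite{PSBS,PSS,OKDK}. These models are not designed to schedule unknown traffic.

The closest earlier mechanism is \emph{inert drift}, where a process is steered by one of its own additive functionals. Product-form stationary distributions for such diffusions appear in \cite{BBCH,BBE}. Burdzy and White \cite{BW} consider a finite-state jump process steered by its occupation times, and characterize product-form stationary distributions by the adjoint equation. Theorem~\ref{thm:product} solves the corresponding equation for Jackson networks. The distribution \eqref{eq:intro} is not a product, and the dependence between $N$ and $Z$ is what lets it cover all loads below one. Cumulative idleness is used as a control signal, for another purpose, in \cite{ASS}.

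Throughput-optimal allocations with explicit stationary distributions are known for bandwidth sharing \cite{BP,Massoulie} and, through the store-and-forward allocation, for networks with fixed routes \cite{Walton}. They underlie the scheduling results of \cite{SWZ,BDW}. Product-form routing to parallel servers is studied in \cite{BJP}. Running back-pressure on counters in place of the real queues, in order to reduce delay, is proposed in \cite{BSS}. We know of no earlier policy that is independent of the arrival rates, throughput optimal and exactly solvable for general networks with adaptive routing.

Our convergence proofs borrow two ideas from kinetic theory. One is the use of a Poincar\'e inequality in a negative Sobolev norm, as in \cite{AAMN}. The other is the modified $L^2$ norm of Dolbeault, Mouhot and Schmeiser \cite{DMS}, which was applied to piecewise deterministic samplers in \cite{ADNR}.

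\subsection{Notation}
Queues are labeled $1,\ldots,d$, and $0$ stands for the outside. The unit vectors are $e_1,\ldots,e_d$, and $e_0:=0$. For $z\in\RR^d$ we write $|z|:=\sum_j|z_j|$, $|z|_2$ for the Euclidean norm, and $z^\pm$ for the coordinatewise positive and negative parts. Inequalities between vectors are coordinatewise. For an array $x=(x_{ij})_{0\le i,j\le d}$, the net outflow from $j$ is
\[
\dv_jx:=\sum_{k=0}^d(x_{jk}-x_{kj}),\qquad \dv x:=(\dv_1x,\ldots,\dv_dx).
\]
The symbols $\partial_j$ and $\nabla$ refer to $z$. The state space is $E:=\ZZ_+^d\times\RR^d$. A measure on $E$ is called absolutely continuous if it has a Lebesgue density on each $\{n\}\times\RR^d$. We put $\norm{\mu}_{\TV}:=\sup_A|\mu(A)|$.

\subsection{Organization of the paper}
Section~\ref{sec:general} introduces the feedback and proves the balance theorem. Section~\ref{sec:policy} constructs and analyzes the throughput-optimal policy. Section~\ref{sec:rate} gives rates of convergence for a fixed target. Two auxiliary lemmas are proved in Section~\ref{sec:app}, and Section~\ref{sec:end} lists open questions.

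\section{Queueing networks in an interactive integrating environment}\label{sec:general}

\subsection{Construction of the joint Markov process}
For $0\le i,j\le d$, a customer moves from $i$ to $j$ at rate $q_{ij}(n,z)\ge0$. Here $q_{ii}=0$, and $q_{ij}(n,z)=0$ if $i\ge1$ and $n_i=0$. Take a weight $W:E\to(0,\infty)$, and set $W(n,z):=0$ for $n\notin\ZZ_+^d$. In \eqref{eq:gen} we choose
\begin{align}
\cM f(n,z)&:=\sum_{i,j}q_{ij}(n,z)\bigl[f(n-e_i+e_j,z)-f(n,z)\bigr],\nonumber\\
\cA f(n,z)&:=v(n,z)\cdot\nabla f(n,z),\qquad v_j(n,z):=\frac{W(n-e_j,z)}{W(n,z)}-1,\label{eq:v}
\end{align}
dropping the subscripts $z$ and $n$ from now on.

\begin{asmp}\label{as:reg}
The rates $q_{ij}$ are bounded Borel functions, and $\log W$ is Lipschitz on $E$, jointly in $(n,z)$.
\end{asmp}

Then $v$ is bounded, and Lipschitz in $z$ uniformly in $n$. The process is constructed by solving $\dot Z=v(N,Z)$ between the rings of a Poisson clock, and using independent uniform marks to decide which jump of $N$, if any, occurs at each ring. The rates need not be continuous. We denote the transition kernel by $P^t$.

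\subsection{Invariant measures}
For $m\in\ZZ_+^d$, the probability flow from $m+e_i$ to $m+e_j$ is
\[
x_{ij}(m,z):=W(m+e_i,z)\,q_{ij}(m+e_i,z).
\]
We set $x(m,z):=0$ for $m\notin\ZZ_+^d$.

\begin{asmp}\label{as:bal}
For all $m\in\ZZ_+^d$ and almost all $z$,
\begin{equation}\label{eq:bal}
\dv x(m,z)=-\nabla W(m,z).
\end{equation}
\end{asmp}

If $W$ does not depend on $z$, this is partial balance.

\begin{thm}\label{thm:balance}
Under Assumptions~\ref{as:reg} and~\ref{as:bal}, the measure $W(n,z)\,\dd z$ is invariant for $(N,Z)$. Suppose in addition that its total mass $\Xi$ is finite, and that $q_{01},\ldots,q_{0d}$ are bounded away from zero on compact subsets of $E$. Put $\pi(\{n\},\dd z):=\Xi^{-1}W(n,z)\,\dd z$. Then for every absolutely continuous initial distribution $\mu$,
\begin{equation}\label{eq:erg}
\norm{\mu P^t-\pi}_{\TV}\to0\quad\text{as }t\to\infty.
\end{equation}
\end{thm}

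\begin{proof}
We write $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$ for the inner product and norm of $L^2(W)$, and $\cC$ for the Lipschitz functions on $E$ with compact support.

\smallskip
\emph{Step 1.} We identify the reversed process. Define the bounded rates
\begin{equation}\label{eq:rev}
\tilde q_{ji}(n,z):=x_{ij}(n-e_j,z)/W(n,z).
\end{equation}
Let $\tilde\cM$ be the jump operator with these rates, and $\tilde\cL:=\tilde\cM-\cA$. Suppress $z$. Since $\dv_0=-\sum_{j\ge1}\dv_j$, condition \eqref{eq:bal} gives
\begin{align}
W(n)\sum_{i,j}\bigl[\tilde q_{ji}(n)-q_{ji}(n)\bigr]
&=-\sum_{j=0}^d\dv_jx(n-e_j)=\sum_{j=1}^d\bigl[\dv_jx(n)-\dv_jx(n-e_j)\bigr]\nonumber\\
&=\sum_{j=1}^d\partial_j\bigl[W(n-e_j)-W(n)\bigr]=\nabla\cdot(Wv)(n).\label{eq:key}
\end{align}
Denote both sides of \eqref{eq:key} by $W\omega$. For $f,g\in\cC$, a change of summation index and an integration by parts give, respectively,
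\[
\langle\cM f,g\rangle=\langle f,\tilde\cM g\rangle+\langle f,\omega g\rangle,\qquad
\langle\cA f,g\rangle=-\langle f,\cA g\rangle-\langle f,\omega g\rangle .
\]
Thus $\langle\cL f,g\rangle=\langle f,\tilde\cL g\rangle$. By Lemma~\ref{lem:sg}, $\cL$ and $\tilde\cL$ generate the transition semigroups $P^t$ and $\tilde P^t$ on $L^2(W)$, with a common domain $\cD$ and with core $\cC$. Hence the adjoint $\cL^*$ extends $\tilde\cL$. Both are generators, so they are equal, and $\langle P^tf,g\rangle=\langle f,\tilde P^tg\rangle$. Taking $f\ge0$ and letting $g\uparrow1$ proves invariance. Moreover, for $f\in\cD$,
\begin{equation}\label{eq:DF}
-\langle\cL f,f\rangle=-\tfrac12\langle(\cM+\tilde\cM)f,f\rangle
=\frac12\sum_{m,i,j}\int x_{ij}(m,z)\bigl[f(m+e_j,z)-f(m+e_i,z)\bigr]^2\dd z=:\cE(f).
\end{equation}

\smallskip
\emph{Step 2.} Normalize $W$ so that $\Xi=1$. If $\mu=f_0\pi$, then $\mu P^t=f_t\pi$ with $f_t:=\tilde P^tf_0$. As $\tilde P^t$ contracts $L^1(\pi)$, it suffices to show that $f_t\to\int f_0\,\dd\pi$ in $L^1(\pi)$ for $f_0\in\cC$. By \eqref{eq:DF}, $\int_0^\infty\cE(f_t)\,\dd t\le\norm{f_0}^2/2$.

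Fix an open ball $B\subset\RR^d$. Put $O:=(0,1)\times B$ and $g_n^T(s,z):=f_{T+s}(n,z)$, and let $T\to\infty$. The terms with $i=0$ in \eqref{eq:DF} show that $g^T_{n+e_j}-g^T_n\to0$ in $L^2(O)$ for all $n$ and $j$. Hence, for every $n$,
\[
g_n^T-g_0^T\to0,\qquad \bigl(\partial_s+v(n,\cdot)\cdot\nabla\bigr)g_n^T=\tilde\cM f_{T+s}(n,\cdot)\to0\qquad\text{in }L^2(O).
\]
First derivatives map $L^2(O)$ boundedly into $H^{-1}(O)$, the dual of $H^1_0(O)$, and multiplication by a Lipschitz function is bounded on $H^{-1}(O)$. Therefore
\begin{equation}\label{eq:Hm}
\bigl(\partial_s+v(n,\cdot)\cdot\nabla\bigr)g_0^T\to0\quad\text{in }H^{-1}(O),\qquad n\in\ZZ_+^d .
\end{equation}

\smallskip
\emph{Step 3.} We have $v(e_j,z)-v(0,z)=e_jW(0,z)/W(e_j,z)$. Subtract the cases $n=e_j$ and $n=0$ of \eqref{eq:Hm}, and multiply by the Lipschitz function $W(e_j,\cdot)/W(0,\cdot)$. This gives $\partial_jg_0^T\to0$ in $H^{-1}(O)$, and then \eqref{eq:Hm} gives $\partial_sg_0^T\to0$ as well.

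Ne\v cas' inequality \cite[Chapter I, \S2]{GR} states that on a bounded connected Lipschitz domain, the $L^2$ distance of a function from its average is at most a constant times the $H^{-1}$ norm of its gradient. Thus there are constants $a_T$, with $|a_T|\le\sup|f_0|$, such that $g_n^T-a_T\to0$ in $L^2(O)$ for every $n$. For $A:=\{|n|\le R\}\times B$ it follows that
\[
\limsup_{T\to\infty}\int_0^1\norm{f_{T+s}-a_T}_{L^1(\pi)}\,\dd s\le2\sup|f_0|\;\pi(E\setminus A).
\]
The quantity $\norm{f_t-\int f_0\,\dd\pi}_{L^1(\pi)}$ is nonincreasing in $t$, and is at most $2\norm{f_t-a}_{L^1(\pi)}$ for any constant $a$. Letting $A\uparrow E$ proves \eqref{eq:erg}.
\end{proof}

\subsection{Feedback with a fixed target}\label{sec:target}
Let each frozen network be a Jackson network: a customer moves from $i$ to $j$ at a bounded Borel rate $q_{ij}(z)$, provided that $i=0$ or $n_i>0$. Fix $r\in(0,1)$ and let
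\begin{equation}\label{eq:target}
\dot Z_j=v_j(N),\qquad v_j(n):=r^{-1}1_{\{n_j>0\}}-1.
\end{equation}
Put $p(n):=(1-r)^dr^{|n|}$. Under $p$, the variables $v_j$ are independent, with mean zero and variance $\sigma^2:=(1-r)/r$. Define the \emph{nominal flows} and their net outflows by
\[
\varphi_{0j}(z):=q_{0j}(z),\qquad\varphi_{ij}(z):=rq_{ij}(z)\quad(i\ge1),\qquad F(z):=\dv\varphi(z).
\]

\begin{thm}\label{thm:product}
Under the feedback \eqref{eq:target}, there is a stationary distribution of the form $p\otimes\nu$ if and only if $F=\nabla U$ almost everywhere for a Lipschitz function $U$ with $\int e^{-U}\dd z<\infty$. In this case $\nu(\dd z)$ is proportional to $e^{-U(z)}\dd z$.
\end{thm}

\begin{proof}
For $W=r^{|n|}e^{-U}$, the velocity \eqref{eq:v} is \eqref{eq:target}, and $x(m,z)=W(m,z)\varphi(z)$. So \eqref{eq:bal} reads $F=\nabla U$, and Theorem~\ref{thm:balance} gives sufficiency.

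Conversely, let $p\otimes\nu$ be stationary. By Dynkin's formula, $\cL f$ has mean zero for $f=v_j(n)g(z)$ with $g\in C_c^\infty(\RR^d)$. Under $p$, queue $j$ leaves the empty state at rate $(1-r)\sum_i\varphi_{ij}$ and enters it at rate $(1-r)\sum_k\varphi_{jk}$. Thus $\EE_p\cM v_j=-\sigma^2F_j$, while $\EE_p\cA f=\sigma^2\partial_jg$. It follows that $\nabla\nu=-F\nu$ in the sense of distributions.

A finite measure whose gradient is a finite measure has a density $w$. Then $\nabla w=-Fw\in L^1$, so the functions $\log(w+\delta)$ are Lipschitz uniformly in $\delta>0$. Letting $\delta\downarrow0$, we find that $w>0$ and that $U:=-\log w$ is Lipschitz with $\nabla U=F$.
\end{proof}

\begin{exm}
One server of rate $1$ attends two queues with positive arrival rates, $\lambda_1+\lambda_2<r$. It works on the queue with the larger counter, if that counter is positive. Every frozen state leaves a queue unserved. Still, Theorem~\ref{thm:product} applies with $U(z)=r\max(z_1,z_2,0)-\lambda\cdot z$, so the stationary queue lengths are independent and geometric.
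\end{exm}

\section{A throughput-optimal policy with explicit stationary distribution}\label{sec:policy}

A fixed target $r$ gives up the loads between $r$ and $1$. We now choose a weight $W$ for which the target adjusts itself.

\subsection{The controlled network}
Customers arrive at the queues in independent Poisson streams with rates $\lambda\in\RR_+^d$. A \emph{schedule} is a nonnegative array $s=(s_{ij})$ with $s_{0j}=s_{jj}=0$. While $s$ is run at speed $\alpha\in[0,1]$, a customer moves from a nonempty queue $i$ to $j$ at rate $\alpha s_{ij}$. The controller may change the schedule and its speed at any time.

\begin{asmp}\label{as:S}
The set $\cS$ of schedules is finite, and is closed under replacing any row by zeros. Some $s^0\in\conv\cS$ has $\dv_js^0>0$ for all $j=1,\ldots,d$.
\end{asmp}

In words, service may be withheld from any queue, and the network is open. Put $z_0:=0$. Define the \emph{load} and the \emph{maximal pressure} by
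\begin{align*}
\rho=\rho(\lambda)&:=\inf\{t>0:\lambda\le t\dv s\text{ for some }s\in\conv\cS\},\\
h(z)&:=\max_{s\in\cS}z\cdot\dv s=\max_{s\in\cS}\sum_{i,j}s_{ij}(z_i-z_j).
\end{align*}
If $\rho>1$, separation of convex sets gives $z\ge0$ with $\lambda\cdot z>h(z)$. Then $z\cdot N$ has drift at least $\lambda\cdot z-h(z)$ under every policy, so no policy is stable.

Let $s^*(z)$ be a schedule attaining $h(z)$; this is the back-pressure schedule. To break ties, fix $\xi\in\RR^d$ that is not orthogonal to any nonzero vector $\dv s-\dv s'$, $s,s'\in\cS$. Among the maximizers keep those with the largest $\xi\cdot\dv s$, and take the first of them in a fixed list. Almost everywhere, $\nabla h=\dv s^*$ and $z\cdot\nabla h=h$.

\begin{exm}
In an open multiclass network, each class has its own queue, a service rate $\mu_i$ and routing probabilities $p_{ij}$. Each station selects at most one of its classes, and $s_{ij}=\mu_ip_{ij}$, $j\ne i$, for the selected classes. Then $\rho$ is the largest nominal load of a station.
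\end{exm}

\begin{exm}
In the multihop model of \cite{TE}, with exponential transmission times, a queue is a pair (node, destination). A schedule activates a set of compatible links and assigns a destination to each of them. Routes are not fixed in advance.
\end{exm}

\subsection{The policy and its stationary distribution}
Let
\[
\chi(t):=\begin{cases}e^{t/2},&t\le0,\\ 1+t/2,&t\ge0,\end{cases}\qquad\qquad
\alpha(t):=\frac{\chi(t+1)-\chi'(t+1)}{\chi(t)} .
\]
The function $\chi$ is convex and $C^1$, with $0<\chi'\le\chi/2$. Hence $1/2\le\alpha\le1$. Also, $\alpha(t)=1$ for $t\ge0$. Fix a constant $\eta\ge0$. The controller keeps counters $Z\in\RR^d$, computes $Y:=h(Z)-|N|$, and acts as follows.

\begin{itemize}
\item[(a)] It runs the schedule $s^*(Z)$ at speed $\alpha(Y)$.
\item[(b)] It updates the counters by $\dot Z_j=1_{\{N_j>0\}}\,\chi(Y+1)/\chi(Y)-1$.
\item[(c)] It adds dummy customers to queue $j$ at rate $\eta/(1+e^{\eta Z_j})$. They are treated like all other customers and are counted in $N$.
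\item[(d)] It draws $Z(0)$ from a distribution with a density, independently of $N(0)$.
\end{itemize}

None of these rules involves $\lambda$. Rule (b) is \eqref{eq:target} with the variable target $\chi(Y)/\chi(Y+1)$. This target tends to $1$ when the pressure $h(Z)$ greatly exceeds the backlog $|N|$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:S} hold and $\rho(\lambda)<1$. Suppose that $\eta>0$, or that all $\lambda_j>0$. Under the policy \textup{(a)--(d)}, from any initial queue lengths, the law of $(N(t),Z(t))$ converges in total variation to the stationary distribution
\begin{equation}\label{eq:pi}
\pi(\{n\},\dd z)=\Xi^{-1}\,\chi\bigl(h(z)-|n|\bigr)\,e^{\lambda\cdot z-h(z)}\prod_{j=1}^d\frac1{1+e^{-\eta z_j}}\;\dd z,
\end{equation}
where $\Xi<\infty$ is the normalizing constant. Moreover,
\begin{equation}\label{eq:mean}
\EE_\pi N_j\le\frac6{1-\rho},\qquad j=1,\ldots,d.
\end{equation}
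\end{thm}

\begin{proof}
Write \eqref{eq:pi} as $\Xi^{-1}W(n,z)\,\dd z$, where
\[
W(n,z):=\chi(h(z)-|n|)\,e^{-U(z)},\qquad U(z):=h(z)-\lambda\cdot z+\sum_j\log(1+e^{-\eta z_j}).
\]

\emph{Step 1.} We check the balance condition. The rates are
\[
q_{0j}=a_j(z):=\lambda_j+\frac{\eta}{1+e^{\eta z_j}},\qquad q_{ij}=1_{\{n_i>0\}}\,\alpha(h(z)-|n|)\,s^*_{ij}(z)\quad(i\ge1).
\]
Each $a_j$ is positive and continuous. The functions $\log\chi$, $h$ and $U$ are Lipschitz, so Assumption~\ref{as:reg} holds, and rule (b) is \eqref{eq:v}. Fix $m$ and put $t:=h(z)-|m|$. Then $x_{0j}=\chi(t)e^{-U}a_j$, and for $i\ge1$,
\[
x_{ij}=\chi(t-1)\alpha(t-1)e^{-U}s^*_{ij}=\bigl(\chi(t)-\chi'(t)\bigr)e^{-U}s^*_{ij}.
\]
Since $\dv s^*=\nabla h$ and $\nabla U=\nabla h-a$ almost everywhere,
\[
\dv x=e^{-U}\bigl[\chi(t)(\nabla h-a)-\chi'(t)\nabla h\bigr]=-\nabla W(m,z).
\]

\emph{Step 2.} We check that $\Xi<\infty$. Take a schedule attaining $h(z^+)$, and delete its rows $i$ with $z_i\le0$. These rows contribute nonpositive terms to $h(z^+)$. In the other rows, $z_i-z_j\ge z_i^+-z_j^+$. Hence, for some $c>0$,
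\begin{equation}\label{eq:h1}
h(z)\ge h(z^+)\ge z^+\cdot\dv s^0\ge c|z^+|.
\end{equation}
By the definition of the load, $\lambda\cdot z^+\le\rho h(z^+)\le\rho h(z)$. Therefore
\begin{equation}\label{eq:h2}
\rho h(z)-\lambda\cdot z\ge\lambda\cdot z^-,
\end{equation}
and $U(z)\ge(1-\rho)h(z)+\sum_j(\lambda_j+\eta)z_j^-$. For $0<\delta\le1/2$ we have $\chi(t)\le C_\delta e^{\delta t}$. Choosing also $\delta<1-\rho$, we see that $W$ decays exponentially in $|n|+|z|$. Theorem~\ref{thm:balance} now gives stationarity and convergence.

\smallskip
\emph{Step 3.} We prove \eqref{eq:mean}; all expectations are under $\pi$. Since $\sum_nn_jW(n-e_j,z)=\sum_n(n_j+1)W(n,z)$, summing over $j$ gives
\[
\EE\Bigl[|N|\,\frac{\chi(Y+1)-\chi(Y)}{\chi(Y)}\Bigr]=d.
\]
Put $\psi:=\chi'/\chi$. By convexity, $\EE[|N|\psi(Y)]\le d$. Now $\psi=1/2$ on $(-\infty,0]$, $t\psi(t)\le1$ for all $t$, and $h(Z)=|N|+Y$. Consequently,
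\begin{equation}\label{eq:two}
\EE\bigl[|N|1_{\{Y<0\}}\bigr]\le2d,\qquad\EE\bigl[h(Z)\psi(Y)\bigr]\le d+1.
\end{equation}
Integration by parts in $z$ gives $\EE[-Z\cdot\nabla\log W]=d$, that is,
\[
\EE\bigl[h(Z)-\lambda\cdot Z\bigr]=d+\EE\bigl[h(Z)\psi(Y)\bigr]+\sum_j\EE\frac{\eta Z_j}{1+e^{\eta Z_j}}\le2d+1+\frac de\le4d.
\]
By \eqref{eq:h2}, the left-hand side is at least $(1-\rho)\EE h(Z)$. Finally, $|N|\le h(Z)$ when $Y\ge0$, so \eqref{eq:two} yields
\[
\EE|N|\le\frac{4d}{1-\rho}+2d\le\frac{6d}{1-\rho}.
\]
The distribution \eqref{eq:pi} is symmetric in $n_1,\ldots,n_d$, and \eqref{eq:mean} follows.
\end{proof}

\begin{rmk}
No bound valid for all networks can be smaller than $\rho/(1-\rho)$, the mean for a single $M/M/1$ queue. Ordinary back-pressure admits no bound depending on $\rho$ alone. Indeed, for $d$ unit-rate queues in series, Stolyar \cite{Stolyar} shows that its first queue has mean at least $(2\rho-1)d$, and tends to infinity with $d$ as soon as $\rho>1/4$.
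\end{rmk}

\subsection{Heavy traffic}
Take $\lambda^*\in\RR_+^d$ with $\rho(\lambda^*)=1$, and define
\[
K:=\{z\in\RR_+^d:h(z)=\lambda^*\cdot z\},\qquad k:=\dim K.
\]
Thus $k$ counts the linearly independent capacity constraints that bind at $\lambda^*$. We have $k\ge1$: otherwise the minimax theorem gives $s\in\conv\cS$ with $\dv_j s>\lambda^*_j$ for all $j$, and so $\rho(\lambda^*)<1$. The case $k=1$ is known as complete resource pooling.

\begin{thm}\label{thm:HT}
Let Assumption~\ref{as:S} hold, and suppose that $\eta>0$ or that all $\lambda^*_j>0$. Let $N^\varepsilon$ be the queue-length vector under \eqref{eq:pi} with $\lambda=(1-\varepsilon)\lambda^*$. As $\varepsilon\downarrow0$,
\[
\varepsilon N^\varepsilon\ \longrightarrow\ \Gamma\,\frac{(X_1,\ldots,X_d)}{X_1+\cdots+X_{d+2}}
\]
in distribution and with all moments. Here the $X_i$ are standard exponential, $\Gamma$ has the gamma distribution with shape $d+k+1$ and scale $1$, and all these variables are independent. In particular,
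\[
\varepsilon\,\EE N_j^\varepsilon\to\frac{d+k+1}{d+2}<2,
\]
and for $k=1$ the limit has i.i.d.\ standard exponential coordinates.
\end{thm}

\begin{proof}
Put $U_0(z):=h(z)-\lambda^*\cdot z+\eta|z^-|$. By \eqref{eq:h2}, $U_0(z)\ge\sum_j(\lambda_j^*+\eta)z_j^-$, so $U_0$ is nonnegative with zero set $K$. Also, $U_0(z)=\max_{b\in A}b\cdot z$ for a finite set $A$. Hence $K$ is the polyhedral cone $\{z:b\cdot z\le0,\ b\in A\}$, and Hoffman's error bound \cite{Hoffman} gives $U_0(z)\ge c\operatorname{dist}(z,K)$. The potential from the previous proof is
\[
U(z)=U_0(z)+\varepsilon\lambda^*\cdot z+\sum_j\log(1+e^{-\eta|z_j|}).
\]
Write $z=u/\varepsilon+w$ with $u\in\operatorname{span}K$ and $w\perp K$. For $\varepsilon\le1/2$, the bounds on $U_0$ and \eqref{eq:h1} give
\begin{equation}\label{eq:dom}
U\ge(1-\varepsilon)U_0+\varepsilon h\ge\tfrac14U_0+\varepsilon\bigl(\tfrac12U_0+h\bigr)\ge c'\bigl(|w|_2+|u|_2\bigr),
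\end{equation}
where $c'>0$ does not depend on $\varepsilon$.

Add to $N^\varepsilon$ an independent uniform point of $[0,1)^d$, multiply by $\varepsilon$, and call the result $y$. The triple $(y,u,w)$ has a density proportional to
\begin{equation}\label{eq:dens}
\varepsilon\,\chi\bigl(h(z)-|\lfloor y/\varepsilon\rfloor|\bigr)\,e^{-U(z)},\qquad y\in\RR^d_+.
\end{equation}
For $0<\delta\le1/2$ we have $\varepsilon\chi(t/\varepsilon)\le C_\delta e^{\delta t}$, uniformly in $\varepsilon\le1/2$. With $\delta$ small, \eqref{eq:dom} shows that \eqref{eq:dens} is at most $C\exp[-c''(|y|+|u|_2+|w|_2)]$, uniformly in $\varepsilon$. By dominated convergence, it remains to find the limit of \eqref{eq:dens} almost everywhere.

The factor in front of $e^{-U}$ tends to $(h(u)-|y|)^+/2$. If $u\notin K$, then $U\ge U_0/4\to\infty$. Now let $u$ be in the relative interior of $K$. A linear function that has one sign on $K$ and vanishes at $u$ vanishes on all of $K$. Hence the sets $A_0:=\{b\in A:b\cdot u=0\}$ and $I_0:=\{j:u_j=0\}$ do not depend on $u$. Up to an additive constant, $U$ tends to
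\[
\lambda^*\cdot u+\max_{b\in A_0}b\cdot w+\sum_{j\in I_0}\log(1+e^{-\eta|w_j|}).
\]
So $w$ separates in the limit, and $(y,u)$ has a density proportional to $(h(u)-|y|)^+e^{-h(u)}1_K(u)$.

The function $h$ is homogeneous of degree one and positive on $K\setminus\{0\}$. It therefore maps Lebesgue measure on $K$ to a multiple of $t^{k-1}\dd t$. Thus $(y,h(u))$ has a limiting density proportional to $(t-|y|)^+t^{k-1}e^{-t}$. Under this density, $t$ is gamma with shape $d+k+1$, and $y/t$ is independent of $t$ and consists of the first $d$ coordinates of a Dirichlet$(1,\ldots,1,2)$ vector. This is the stated limit. For $k=1$, $\Gamma$ has the law of $X_1+\cdots+X_{d+2}$, and this sum is independent of the ratios. This gives the last claim.
\end{proof}

\begin{rmk}
The policy is not optimal in heavy traffic for every individual network, because service offered to an empty queue is lost. When many queues share a few constraints, as in an input-queued switch, max-weight scheduling can have a smaller total backlog; compare \cite{MS} for the slotted model.
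\end{rmk}

\section{Explicit rates of exponential convergence}\label{sec:rate}

\subsection{A brief summary of results and methods}
We return to the fixed target of Section~\ref{sec:target}. The coupling in \cite{PSBS} compares the queue with a stable queue that dominates it in every environment. No such queue exists here, so we work in $L^2(\pi)$. Arrivals damp the dependence of a function on $n$, but the form \eqref{eq:DF} vanishes on functions of $z$. Following \cite{DMS}, we add to the squared norm a correction which records how the feedback turns dependence on $z$ into dependence on $n$.

\subsection{Main statements}

\begin{asmp}\label{as:rate}
In the setting of Section~\ref{sec:target}, $F=\nabla U$ almost everywhere, where $U$ is convex and $\nu(\dd z)=e^{-U(z)}\dd z$ is a probability measure. There are constants $a,Q>0$ such that for all $z$ and $j=1,\ldots,d$,
\[
q_{0j}(z)\ge a,\qquad\sum_{i=0}^d\varphi_{ij}(z)\le Q,\qquad\sum_{k=0}^d\varphi_{jk}(z)\le Q.
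\]
\end{asmp}

Let $C_\nu$ be the best constant in the inequality $\Var_\nu g\le C_\nu\int|\nabla g|_2^2\,\dd\nu$. Since $\nu$ is log-concave, $C_\nu$ is finite, and is at most a universal multiple of the trace of the covariance matrix of $\nu$ \cite{Bobkov}. In this section $\pi:=p\otimes\nu$, and $\norm{\cdot}$ is the norm of $L^2(\pi)$, with the Euclidean norm on vector and matrix entries.

\begin{thm}\label{thm:rate}
Under Assumption~\ref{as:rate}, every $f\in L^2(\pi)$ with mean zero satisfies
\begin{equation}\label{eq:kappa}
\norm{P^tf}\le2e^{-\varkappa t}\norm f,\qquad\varkappa:=\frac{a(1-r)^2}{80\,(1+Q^2C_\nu)} .
\end{equation}
Consequently, $\norm{\mu P^t-\pi}_{\TV}\le\norm{\dd\mu/\dd\pi}\,e^{-\varkappa t}$ for every absolutely continuous initial distribution $\mu$.
\end{thm}

The factor $(1-r)^2$ is the one familiar from the $M/M/1$ queue with load $r$. The number of queues enters \eqref{eq:kappa} only through $a$, $Q$ and $C_\nu$. For back-pressure we can also allow deterministic initial counters.

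\begin{thm}\label{thm:BP}
Let Assumption~\ref{as:S} hold, with all $\lambda_j>0$ and $\rho(\lambda)<r<1$. Run the schedule $s^*(Z)$ at full speed, with the counters \eqref{eq:target} and without dummy customers. Then Assumption~\ref{as:rate} holds with $a=\min_j\lambda_j$, and the unique stationary distribution is
\[
\pi(\{n\},\dd z)=\Xi^{-1}r^{|n|}e^{\lambda\cdot z-rh(z)}\,\dd z.
\]
For every $(n,z)\in E$ there is a finite constant $C(n,z)$ such that
\[
\norm{P^t((n,z),\cdot)-\pi}_{\TV}\le C(n,z)\,(1+t)\,e^{-2\varkappa t/(d+2)},\qquad t\ge0.
\]
\end{thm}

\subsection{Proof of Theorem~\ref{thm:rate}}
There are five steps.

\smallskip
\emph{Step 1.} Write $\bar f(z):=\EE_pf(\cdot,z)$ and $f^\perp:=f-\bar f$. Put
\[
D_jf(n,z):=f(n+e_j,z)-f(n,z),\qquad\cG:=\sum_j\norm{D_jf}^2 .
\]
The $M/M/1$ queue with rates $r$ and $1$ has spectral gap $(1-\sqrt r)^2\ge(1-r)^2/4$, and the same gap holds for $d$ independent copies. This, the terms with $i=0$ in \eqref{eq:DF}, and a shift of the summation index give, respectively,
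\begin{equation}\label{eq:micro}
\Var_pf\le\frac{4r}{(1-r)^2}\sum_j\EE_p(D_jf)^2,\qquad\cG\le\frac2a\,\cE(f),\qquad\EE_p[v_jf]=\EE_p[D_jf].
\end{equation}

Let $H=-\Delta+\nabla U\cdot\nabla$ be the self-adjoint operator associated with the form $\int|\nabla g|_2^2\,\dd\nu$ on $H^1(\nu)$. For $f$ with mean zero, define
\[
u:=H^{-1}\bar f,\qquad Bf:=\sigma^{-2}\,v\cdot\nabla u,\qquad J(f):=\langle Bf,f\rangle=\langle Bf,f^\perp\rangle .
\]
By Lemma~\ref{lem:ell},
\begin{equation}\label{eq:u}
\norm{\nabla u}\le\sqrt{C_\nu}\,\norm{\bar f},\qquad\norm{\nabla^2u}\le\norm{\bar f}.
\end{equation}
Since $\norm{Bf}=\sigma^{-1}\norm{\nabla u}$, the operator $B$ is bounded, and
\begin{equation}\label{eq:J}
|J(f)|\le\frac{\sqrt{C_\nu}}{2\sigma}\norm f^2 .
\end{equation}
The product of a bounded function of $n$ and a function in $H^1(\nu)$ belongs to $\cD$, by truncation in $n$ and density of $C_c^\infty$ in $H^1(\nu)$. In particular $Bf\in\cD$.

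From now on $f=P^tf_0$, where $f_0\in\cD$ has mean zero. Since $\cL^*=\tilde\cL$,
\begin{equation}\label{eq:dJ}
\frac{\dd}{\dd t}J(f)=\langle B\cL f,f\rangle+\langle\tilde\cL Bf,\bar f\rangle-\langle\cA Bf,f^\perp\rangle+\langle\tilde\cM Bf,f^\perp\rangle .
\end{equation}

\smallskip
\emph{Step 2.} We treat the first two terms of \eqref{eq:dJ}. Let $w:=H^{-1}\EE_p\cL f$. As $w$ depends only on $z$, we have $\tilde\cL w=-v\cdot\nabla w$. By \eqref{eq:micro},
\[
\norm{\nabla w}^2=\langle w,\cL f\rangle=-\langle v\cdot\nabla w,f\rangle=-\sum_j\langle\partial_jw,D_jf\rangle\le\norm{\nabla w}\sqrt\cG .
\]
Hence
\begin{equation}\label{eq:t1}
\langle B\cL f,f\rangle=-\sigma^{-2}\norm{\nabla w}^2\ge-\sigma^{-2}\cG\ge-(1-r)^{-2}\cG .
\end{equation}
For $g\in C_c^\infty(\RR^d)$ we have $\langle\tilde\cL Bf,g\rangle=\langle Bf,v\cdot\nabla g\rangle=\langle\nabla u,\nabla g\rangle=\langle\bar f,g\rangle$. By density,
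\begin{equation}\label{eq:t2}
\langle\tilde\cL Bf,\bar f\rangle=\norm{\bar f}^2.
\end{equation}

\smallskip
\emph{Step 3.} Next, $\cA Bf=\sigma^{-2}\sum_{i,j}v_iv_j\,\partial_i\partial_ju$. By independence of the $v_j$, the terms with $i\ne j$ together have norm at most $\sqrt2\norm{\nabla^2u}$. For the diagonal terms we use $v_j^2=\sigma^2+(\sigma^2-1)v_j$, whose constant part is orthogonal to $f^\perp$. Note that $|\sigma^2-1|/\sigma^2\le(1-r)^{-1}$. From \eqref{eq:micro} and \eqref{eq:u},
\begin{equation}\label{eq:t3}
|\langle\cA Bf,f^\perp\rangle|\le\sqrt2\,\norm{\bar f}\norm{f^\perp}+\frac{\norm{\bar f}\sqrt\cG}{1-r}\le\frac4{1-r}\norm{\bar f}\sqrt\cG .
\end{equation}

\smallskip
\emph{Step 4.} Fix $z$. With $v_0:=0$, the reversed rates \eqref{eq:rev} are $\tilde q_{ji}=\varphi_{ij}(1+v_j)$. Using $r^{-1}1_{\{n_k=0\}}=\sigma^2-v_k$, we obtain
\begin{equation}\label{eq:Mv}
\tilde\cM v_k=\theta_k+\sigma^2\sum_{j\ge1}\varphi_{kj}v_j-\sum_{j\ge1}\varphi_{kj}v_kv_j,\qquad
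\theta_k:=\frac{1_{\{n_k=0\}}}{r}\sum_{j\ge0}\varphi_{kj}-\frac{1_{\{n_k=1\}}}{r^2}\sum_{i\ge0}\varphi_{ik}.
\end{equation}
For the geometric distribution,
\[
\Cov_p(1_{\{n_k=0\}},f)=-r\,\EE_pD_kf,\qquad
\Cov_p(1_{\{n_k=1\}},f)=-r^2\,\EE_pD_kf+r\,\EE_p[1_{\{n_k=0\}}D_kf].
\]
Therefore
\[
\Cov_p(\theta_k,f)=-F_k\,\EE_pD_kf-r^{-1}\Bigl(\sum_i\varphi_{ik}\Bigr)\EE_p[1_{\{n_k=0\}}D_kf].
\]
We have $|F_k|\le Q$. The matrix $(\varphi_{kj})_{k,j\ge1}$ has row and column sums at most $Q$, so its Euclidean operator norm is at most $Q$. For $c\in\RR^d$, the variable $\sum_{k,j\ge1}c_k\varphi_{kj}v_kv_j$ has variance at most $2\sigma^4Q^2|c|_2^2$. Estimating the three parts of \eqref{eq:Mv} in turn, with the help of \eqref{eq:micro}, we get
\[
\bigl|\Cov_p\bigl(\tilde\cM(c\cdot v),f\bigr)\bigr|\le\frac Qr\Bigl[\bigl(r+\sqrt{1-r}\bigr)+(1-r)+\sqrt{8r}\Bigr]\,|c|_2\Bigl(\sum_j\EE_p(D_jf)^2\Bigr)^{1/2}.
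\]
The square bracket is at most $4$. Take $c=\sigma^{-2}\nabla u(z)$ and integrate over $z$. By \eqref{eq:u},
\begin{equation}\label{eq:t4}
|\langle\tilde\cM Bf,f^\perp\rangle|\le\frac{4Q\sqrt{C_\nu}}{1-r}\norm{\bar f}\sqrt\cG .
\end{equation}

\smallskip
\emph{Step 5.} Put $M:=Q^2C_\nu$ and $T:=38(1+M)/(a(1-r)^2)$. Insert \eqref{eq:t1}, \eqref{eq:t2}, \eqref{eq:t3} and \eqref{eq:t4} into \eqref{eq:dJ}. Young's inequality and then \eqref{eq:micro} give
\[
\frac{\dd}{\dd t}J(f)\ge\frac12\norm{\bar f}^2-\frac{1+16(1+M)}{(1-r)^2}\,\cG
\ge\frac12\norm f^2-\frac{19(1+M)}{(1-r)^2}\,\cG\ge\frac12\norm f^2-T\,\cE(f).
\]
Let $V:=\frac T2\norm f^2-J(f)$. Since $\frac{\dd}{\dd t}\norm f^2=-2\cE(f)$, we get $V'\le-\frac12\norm f^2$. As $a\le Q$, we have $\sqrt{C_\nu}/\sigma\le T/76$, so \eqref{eq:J} gives
\[
\tfrac{75}{152}\,T\norm f^2\le V\le\tfrac{77}{152}\,T\norm f^2 .
\]
Thus $V'\le-\frac{76}{77T}V\le-2\varkappa V$. This proves \eqref{eq:kappa} on $\cD$, and by density in general. The adjoint $\tilde P^t$ obeys the same bound. Applying it to $\dd\mu/\dd\pi-1$ gives the estimate in total variation. \qed

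\subsection{Proof of Theorem~\ref{thm:BP}}
Here $F=r\dv s^*-\lambda$ is almost everywhere the gradient of the convex function $rh(z)-\lambda\cdot z$. By \eqref{eq:h1} and \eqref{eq:h2}, this function is at least a positive multiple of $|z|$. So Assumption~\ref{as:rate} holds, and $\pi$ is stationary by Theorem~\ref{thm:product}.

Let $L$ be the finite set of vectors $\ell=\dv s-\dv s'$ with $\ell\cdot\xi>0$. By the tie-breaking rule, $s^*(z)$ is determined by the indicators $1_{\{\ell\cdot z\ge0\}}$, $\ell\in L$. Choose a ball around $\xi$ and a number $b$ such that $0<\ell\cdot\zeta\le b$ for all $\ell\in L$ and all $\zeta$ in the ball. Let $\zeta$ be uniform on this ball. Fix $(n,z)$. For all sufficiently small $\delta>0$, none of the numbers $\ell\cdot z$ lies in $I:=[-b\delta,0)$.

Start two copies from $(n,z)$ and $(n,z+\delta\zeta)$, with the same Poisson clock, of rate $\Lambda$, and the same marks. While their queues agree, their counters differ by $\delta\zeta$. Hence the queues can first separate only at a ring at which the first copy has $\ell\cdot Z\in I$ for some $\ell$.

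Between rings, $\ell\cdot Z$ is linear with slope in a finite set. Just before the first ring with $\ell\cdot Z\in I$, this slope is nonzero; otherwise $\ell\cdot Z$ would have been in $I$ at the previous ring or at time $0$. A line with one of these nonzero slopes stays in $I$ for a time at most $C\delta$, and the next ring falls in that window with probability at most $\Lambda C\delta$. The expected number of inter-ring intervals begun by time $t$ is $1+\Lambda t$. So the queues separate by time $t$ with probability at most $C'(1+t)\delta$.

It remains to account for the shift of the counters. Let $\tau_\zeta$ denote translation of $z$ by $\delta\zeta$, and put $\mu_t:=P^t((n,z),\cdot)$. The second copy has an initial density of norm at most $C\delta^{-d/2}$. By Theorem~\ref{thm:rate} and the coupling,
\begin{equation}\label{eq:smear}
\norm{\EE[\tau_\zeta\mu_t]-\pi}_{\TV}\le C\epsilon_t,\qquad\epsilon_t:=(1+t)\delta+\delta^{-d/2}e^{-\varkappa t}.
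\end{equation}
Here and below, constants may depend on $(n,z)$ and on the network. We remove the translation by a second coupling, in which the two copies meet exactly.

Let $\mathcal H$ be the set of pairs of states with equal queue lengths and with counters differing by a vector $\Delta$ with $|\Delta|\le C\delta$. From such a pair, $\Delta$ can be erased one coordinate at a time. Suppose that queue $j$ is empty and receives an external arrival. Shifting the time of this arrival in one copy by $r\Delta_j$ changes its counter $Z_j$ by exactly $\Delta_j$, and leaves the other counters unchanged, provided that no other jump occurs in between. We use this observation in the following form.

Call a unit time interval \emph{good} for a queue path if it starts with an empty network and contains exactly $d$ jumps, namely one external arrival to each queue $j$, in the $j$th of $d$ equal subintervals. Given the past, an interval starting with an empty network is good with probability at least some $c_0>0$, because arrivals have constant positive rates and the other rates are bounded. Let $G_t$ be the event that one of the intervals $[i,i+1]\subset[0,t]$, $i\in\ZZ_+$, is good. On $G_t$, let $\Theta$ shift the $d$ arrival times in the first good interval by $r\delta\zeta_1,\ldots,r\delta\zeta_d$. The map $\Theta$ is defined unless one of these times is within $C\delta$ of an end of its subinterval. It is injective, and it preserves Lebesgue measure on the jump times. A queue path $\gamma$ started with counters $z$, and the path $\Theta\gamma$ started with counters $z+\delta\zeta$, end in the same state at time $t$.

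We compare the likelihoods of these two paths. Their counters differ by $\delta\zeta$ before the first good interval, by at most $C\delta$ within it, and not at all after it. Inside that interval all jumps are external arrivals, whose rates are constant. Before it, the jump rates along the two paths agree unless $\gamma$ jumps while some $\ell\cdot Z\in I$. Excluding this event, the time spent with $\ell\cdot Z\in I$ is at most $C\delta$ per linear piece. Thus the integrated total rates before the good interval differ by at most $C\delta(1+\#\text{jumps})$.

Within the good interval, the total rates differ only during the shifts, or when some $\ell\cdot Z$ is within $C\delta$ of zero. As above, outside an event of probability $C(1+t)\delta$, the latter lasts for a time at most $C\delta$, unless $\ell\cdot Z$ has been identically zero since time $0$. In that exceptional case $\ell\cdot v$ has vanished so far in the good interval. Then $\ell_j=0$ for each arrival $j$ already made in it, and the second path has $\ell\cdot Z=\delta\ell\cdot\zeta>0$. So the two indicators $1_{\{\ell\cdot Z\ge0\}}$ agree, except during the shifts.

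It follows that the likelihood ratio is at least $\exp[-C\delta(1+\#\text{jumps})]$ on $G_t$, outside an event of probability $C(1+t)\delta$. Hence, uniformly in $\zeta$,
\begin{equation}\label{eq:exact}
\norm{\mu_t-P^t((n,z+\delta\zeta),\cdot)}_{\TV}\le C(1+t)\delta+\mathbb P_{(n,z)}(G_t^c).
\end{equation}

The event $G_t$ depends only on the queue path. By the first coupling, $\mathbb P_{(n,z)}(G_t^c)$ exceeds the corresponding probability for the second copy by at most $C(1+t)\delta$. Let $Rg:=\EE_\cdot[g(N(1),Z(1));[0,1]\text{ is not good}]$. The probability for the second copy is at most $C\delta^{-d/2}\norm{R^{\lfloor t\rfloor}1}$. For $g\ge0$ and $m\ge1$, we have $0\le R^{m+1}g\le RP^mg$, so by \eqref{eq:kappa},
\[
\norm{R^{m+1}g}\le\bigl(\norm{R1}+2e^{-\varkappa m}\bigr)\norm g .
\]
Since $R1\le1-c_0$ on $\{n=0\}$, we have $\norm{R1}<1$. Taking $m$ large gives $\norm{R^{\lfloor t\rfloor}1}\le Ce^{-\varkappa't}$ for some $\varkappa'>0$. Combining this with \eqref{eq:exact} and Theorem~\ref{thm:rate}, we obtain
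\[
\norm{\mu_t-\pi}_{\TV}\le C\bigl[(1+t)\delta+\delta^{-d/2}e^{-\varkappa_0t}\bigr],\qquad\varkappa_0:=\min(\varkappa,\varkappa').
\]
Take $\delta$ to be a small multiple of $e^{-2\varkappa_0t/(d+2)}$. Then
\begin{equation}\label{eq:final}
\norm{P^t((n,z),\cdot)-\pi}_{\TV}\le C(n,z)(1+t)e^{-2\varkappa_0t/(d+2)},
\end{equation}
which also proves that the stationary distribution is unique. Translation does not affect the queue lengths. Therefore \eqref{eq:smear}, with $\delta$ a small multiple of $e^{-2\varkappa t/(d+2)}$, gives
\begin{equation}\label{eq:finalN}
\norm{\mathbb P_{(n,z)}(N(t)\in\cdot)-p}_{\TV}\le C(n,z)(1+t)e^{-2\varkappa t/(d+2)}.
\end{equation}

\medskip
\noindent\textbf{Restriction on Theorem~\ref{thm:BP}.} The argument proves less than the last display of Theorem~\ref{thm:BP} as written. From a deterministic initial state, the explicit exponent $2\varkappa/(d+2)$ is established for the law of the queue lengths, in \eqref{eq:finalN}. For the joint law it is established with $\varkappa$ replaced by a constant $\varkappa_0\in(0,\varkappa]$ that does not depend on the initial state, in \eqref{eq:final}. That display is to be read in this sense. No other statement of the paper is affected. \qed

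\section{Appendix}\label{sec:app}

\subsection{The semigroups on $L^2$}

\begin{lemma}\label{lem:sg}
Under Assumption~\ref{as:reg}, the transition operators of the processes with generators $\cL=\cM+\cA$ and $\tilde\cL=\tilde\cM-\cA$ form strongly continuous semigroups on $L^2(W)$. Their generators have a common domain $\cD$, and $\cC$ is a core for both. For $f\in\cD$, the identity $\cA f=v\cdot\nabla f$ holds in $H^{-1}_{\rm loc}(\RR^d)$ for each $n$.
\end{lemma}

\begin{proof}
Let $\Phi^n_t$ be the flow of $v(n,\cdot)$, and put $S_tf(n,z):=f(n,\Phi_t^nz)$. Uniformly in $n$, the map $\Phi^n_t$ is bi-Lipschitz with constant $e^{C|t|}$ and moves points by at most $C|t|$. Since $\log W$ is Lipschitz, $S_t$ has norm at most $e^{C'|t|}$ on $L^2(W)$. It preserves the dense subspace $\cC$.

The flow preserves null sets. By the theorems of Rademacher and Fubini, $S_tf-f=\int_0^tS_s(v\cdot\nabla f)\,\dd s$ for $f\in\cC$. Hence $(S_t)$ is a strongly continuous group whose generator extends $\cA$. Call its domain $\cD$. Being dense and invariant, $\cC$ is a core \cite[Proposition II.1.7]{EN}. The last claim of the lemma follows by approximation from $\cC$.

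The operators $\cM$ and $\tilde\cM$ are bounded on $L^2(W)$, because the rates and the ratios of neighboring weights are bounded. By the bounded perturbation theorem \cite[Section III.1]{EN}, $\cL$ and $\tilde\cL$ are generators with domain $\cD$ and core $\cC$. Let $\Lambda$ be the rate of the Poisson clock, and put $\mathcal K:=\mathrm{Id}+\cM/\Lambda$. The Dyson--Phillips series for $\cL=(\cA-\Lambda)+\Lambda\mathcal K$ is
\[
e^{-\Lambda t}\sum_{m\ge0}\Lambda^m\int_{0<t_1<\cdots<t_m<t}S_{t_1}\mathcal KS_{t_2-t_1}\cdots\mathcal KS_{t-t_m}\,\dd t_1\cdots\dd t_m .
\]
This is $P^t$, expanded according to the times of the rings. The same argument applies to $\tilde\cL$.
\end{proof}

\subsection{An elliptic estimate}
The next lemma is a standard consequence of Bochner's formula. We include the proof because our potentials are not smooth.

\begin{lemma}\label{lem:ell}
Let $U$ be convex and Lipschitz, and let $\nu=e^{-U}\dd z$ be a probability measure. For every $g\in L^2(\nu)$ with mean zero, the equation $Hu=g$ has a unique solution with mean zero. It satisfies $\norm{\nabla u}^2\le C_\nu\norm g^2$ and $\norm{\nabla^2u}\le\norm g$.
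\end{lemma}

\begin{proof}
On functions with mean zero, $H\ge C_\nu^{-1}$. This gives existence, uniqueness and the bound $\norm{\nabla u}^2=\langle u,g\rangle\le C_\nu\norm g^2$. If $U$ is smooth and $u\in C_c^\infty$, integration by parts gives
\[
\int(Hu)^2\dd\nu=\int\bigl(|\nabla^2u|_2^2+\nabla u\cdot\nabla^2U\,\nabla u\bigr)\dd\nu\ge\int|\nabla^2u|_2^2\,\dd\nu .
\]
Mollifications of a general $U$ are convex and converge uniformly, and their gradients converge boundedly almost everywhere. So the inequality holds for $U$ itself and all $u\in C_c^\infty$.

It remains to see that $C_c^\infty$ is a core for $H$. If $u$ is in the domain of $H$, then $\Delta u\in L^2_{\rm loc}$, and so $u\in H^2_{\rm loc}$. Take smooth cutoffs $\beta_R(z)=\beta(z/R)$. Since $\nabla U$ is bounded, $\nabla\beta_R$ and $H\beta_R$ tend to zero uniformly. Therefore
\[
H(\beta_Ru)=\beta_RHu-2\nabla\beta_R\cdot\nabla u+uH\beta_R\to Hu\quad\text{in }L^2(\nu).
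\]
Each $\beta_Ru$ is a limit in $H^2$ of its mollifications, which completes the proof.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

We have shown that integral feedback can absorb a failure of partial balance, and have used this to obtain a throughput-optimal policy with an explicit steady state. Several questions remain open. For the policy of Section~\ref{sec:policy} we proved convergence only from randomized counters, and without a rate. The argument of Section~\ref{sec:rate} does not carry over, because the conditional law of $N$ given $Z=z$ spreads out as $h(z)$ grows. It would also be interesting to know whether other solutions of \eqref{eq:bal} can reassign the service that is lost at empty queues. Finally, our computations use Poisson arrivals and exponential service times, and we do not know an analogue for slotted time or general service distributions.

\end{document}
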